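\documentclass[10pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{,}{a}{}{;}

\newcommand{\ps}{\mathcal{P}}

\begin{document}

\title{The generalised Nash theorem for finite games, directly from
Sperner's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hedges proved that a finite game with outcomes in real topological
vector spaces has a mixed-strategy equilibrium when the players'
quantifiers are total, have closed graphs and closed convex values, and
are attained by selection functions. A short proof of this theorem is
given which invokes no fixed point theorem. The selection functions
define a Sperner labelling of a single simplex, and one passage to the
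limit yields the equilibrium. A variant using only Brouwer's theorem is
also given.
\end{abstract}

\section{Introduction}

A player who chooses from a finite set $X$ of moves, knowing that the
move $x$ leads to the outcome $p(x) \in R$, needs a rule saying which
outcomes are good enough. The classical rule takes $R = \mathbb R$ and
accepts only the greatest value of $p$. In the theory of
\citet{escardo11} the rule is any function
\[ \varphi : (X \to R) \to \ps (R), \]
called a \emph{quantifier}, and the part of $\arg\max$ is played by a
\emph{selection function} $\varepsilon : (X \to R) \to X$ with
$p(\varepsilon(p)) \in \varphi(p)$.

\citet{hedges13} extended Nash's existence theorem to players of this
kind. His main result (theorem 3 there, theorem \ref{main} here) is that
a finite simultaneous game with outcomes in real topological vector
spaces has an equilibrium in mixed strategies, provided that each
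quantifier is total, has closed graph and closed convex values, and is
attained by a selection function. His proof uses ten lemmas, an
auxiliary class of multilinear games, and the fixed point theorem of
\citet{fan52} and \citet{glicksberg52}. He remarks that the theorem of
\citet{kakutani41} would suffice, and this gives the simplest earlier
proof that we know. The hypotheses of Kakutani's theorem are quickly
checked, but the work is then done inside that theorem.

No theorem about set-valued maps is needed. A selection function returns
a \emph{pure} move, so the players' joint reply to any situation is one
of the finitely many pure strategy profiles, and can be used as a label.
We therefore work on the simplex whose vertices are these profiles. At
each point we ask the selection functions for their reply to the
marginals of the point, and step forward from that reply, in a fixed
cyclic order, to the next profile of positive weight. This is a Sperner
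labelling, and the marginals of any point where all the labels
accumulate form an equilibrium.

In section 2 notation is fixed and the standard proof of Sperner's lemma
is recalled, so that no existence theorem is taken on trust. In section
3 the games and their equilibria are defined. In section 4 Hedges's
theorem is proven. In section 5 we give a variant of the argument for
readers who prefer to start from Brouwer's theorem; section 4 does not
depend on it. In section 6 the proof is compared with earlier work.

\section{Preliminaries}

We write $X \to R$ for the set of functions from $X$ to $R$. When $R$ is
a topological space this set carries the topology of pointwise
convergence. The tuple obtained from $\pi$ by overwriting its $i$th
coordinate with $x$ is written $\pi(i \mapsto x)$.

A quantifier $\varphi : (X \to R) \to \ps(R)$ is \emph{total} iff none
of its values is empty. A selection function $\varepsilon$
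\emph{attains} a total quantifier $\varphi$ iff
$p(\varepsilon(p)) \in \varphi(p)$ for every $p$. Selection functions
are not assumed to be continuous. The \emph{graph} of $\varphi$ is
$\{ (p, r) \mid r \in \varphi(p) \} \subseteq (X \to R) \times R$.

For $n \geq 1$ let
\[ \Delta_n = \{ \mu \in \mathbb R^n \mid \mu_1 + \cdots + \mu_n = 1
\hbox{ and } \mu_k \geq 0 \hbox{ for all } k \}. \]
Its \emph{facets} are the subsets $\{ \mu_k = 0 \}$. A
\emph{triangulation} of $\Delta_n$ is a finite simplicial complex with
union $\Delta_n$. Its simplices with $n$ vertices are \emph{cells}, and
those with $n - 1$ vertices are \emph{walls}. We assume the elementary
geometry of triangulations: for $n > 1$ a triangulation restricts to a
triangulation of each facet; a wall belongs to one cell if it lies in a
facet and to two cells otherwise; and repeated barycentric subdivision
makes the diameters of all cells arbitrarily small.

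\begin{lemma}[Sperner's lemma \citep{sperner28}]\label{sperner}
Let $\ell : \Delta_n \to \{ 1, \ldots, n \}$ be a labelling such that
$\mu_{\ell(\mu)} > 0$ for all $\mu$. Then in any triangulation the
number of cells whose vertices carry all $n$ labels is odd.
\end{lemma}

\begin{proof}
Call such cells complete. The case $n = 1$ is trivial. For $n > 1$, call
a wall a door if its labels are $1, \ldots, n - 1$. A complete cell has
one door, and any other cell has none or two. Counting incident pairs of
a cell and a door modulo $2$, the number of complete cells has the same
parity as the number of doors lying in a facet. The label $k$ does not
occur on $\{ \mu_k = 0 \}$, so these doors are exactly the complete
cells of the facet $\{ \mu_n = 0 \} \cong \Delta_{n - 1}$. Their number
is odd by induction.
\end{proof}

\textbf{A note on foundations.} We reason classically. Compactness is
used once in section 4, to choose a convergent subsequence in
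$\Delta_n$. The outcome spaces need not be locally convex, metrisable or
Hausdorff.

\section{Generalised simultaneous games}

The two definitions in this section are those of \citet{hedges13},
written out for finite games.

\begin{definition}[Finite game]\label{finite-game}
A \emph{finite game}
$\mathcal G = (I, (X_i, R_i, q_i, \varphi_i)_{i \in I})$ consists of a
nonempty finite set $I$ of players and, for each $i \in I$,
\begin{itemize}
\item a nonempty finite set $X_i$ of moves;
\item a real topological vector space $R_i$ of outcomes;
\item an outcome function $q_i : S \to R_i$, where
  $S = \prod_{j \in I} X_j$ is the set of \emph{pure profiles};
\item a total quantifier $\varphi_i : (X_i \to R_i) \to \ps(R_i)$ whose
  graph is closed and whose values are closed and convex.
\end{itemize}
\end{definition}

Let $X_i^*$ be the simplex of probability vectors indexed by $X_i$, and
let $\delta_i(x) \in X_i^*$ put weight $1$ on $x$. A \emph{mixed
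profile} is a point $\pi$ of $S^* = \prod_{i \in I} X_i^*$, and
$\pi_{i, x}$ is the weight that player $i$ puts on $x$. The expected
outcome for player $i$ is
\[ q_i^*(\pi) = \sum_{\sigma \in S} \Big( \prod_{j \in I}
\pi_{j, \sigma_j} \Big) q_i(\sigma). \]
The outcomes that player $i$ can reach by switching to a pure move are
listed by the function
\[ p_i^\pi : X_i \to R_i, \qquad
p_i^\pi(x) = q_i^*(\pi(i \mapsto \delta_i(x))). \]
Grouping the terms of $q_i^*(\pi)$ by the value of $\sigma_i$ gives
\begin{equation}\label{average}
q_i^*(\pi) = \sum_{x \in X_i} \pi_{i, x} \, p_i^\pi(x).
\end{equation}

\begin{definition}[Mixed strategy abstract Nash equilibrium]
A mixed profile $\pi$ is a \emph{mixed strategy abstract Nash
equilibrium} of $\mathcal G$, or briefly an \emph{equilibrium}, iff
\[ q_i^*(\pi) \in \varphi_i(p_i^\pi) \quad \hbox{for all } i \in I. \]
\end{definition}

In Hedges's notation $p_i^\pi = \mathcal U_{q^*}^i(\pi) \circ \delta_i$,
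so the set on the right is $\varphi_i^*(\mathcal U_{q^*}^i(\pi))$, and
this is exactly his equilibrium condition for the mixed extension
$\mathcal G^*$.

\section{Equilibria of finite games}

Let $\mathcal G$ be a finite game in which each $\varphi_i$ is attained
by a selection function $\varepsilon_i$.

\begin{definition}[Acceptable move]
A move $x \in X_i$ is \emph{acceptable} at $\pi \in S^*$ iff
$p_i^\pi(x) \in \varphi_i(p_i^\pi)$. The set of all $\pi$ at which $x$
is acceptable is denoted $C_{i, x}$.
\end{definition}

The three hypotheses (closed graph, attainment and convexity) are used
once each, in the following lemma.

\begin{lemma}\label{acceptable}
\begin{enumerate}
\item[(a)] Each $C_{i, x}$ is closed.
\item[(b)] For all $i$ and $\pi$, the move $\varepsilon_i(p_i^\pi)$ is
  acceptable at $\pi$.
\item[(c)] If every move of positive weight in $\pi$ is acceptable at
  $\pi$, then $\pi$ is an equilibrium.
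\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $C_{i, x}$ is the preimage of the graph of $\varphi_i$ under
$\pi \mapsto (p_i^\pi, p_i^\pi(x))$. This map is continuous, since each
value of $p_i^\pi$ is a linear combination of the fixed vectors
$q_i(\sigma)$ with coefficients polynomial in $\pi$.
(b) This is the definition of attainment.
(c) By (\ref{average}), $q_i^*(\pi)$ is a convex combination of points
of the convex set $\varphi_i(p_i^\pi)$.
\end{proof}

\begin{theorem}[Existence theorem for finite games
\citep{hedges13}]\label{main}
Every finite game whose quantifiers are attained by selection functions
has a mixed strategy abstract Nash equilibrium.
\end{theorem}

\begin{proof}
List the pure profiles as $\sigma^1, \ldots, \sigma^n$, with indices
read modulo $n$. A point $\mu \in \Delta_n$ has marginals
$\bar\mu \in S^*$, given by
\[ \bar\mu_{i, x} = \sum_{k \,:\, \sigma^k_i = x} \mu_k. \]
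The map $\mu \mapsto \bar\mu$ is continuous, so by lemma
\ref{acceptable}(a) the sets
\[ A_k = \{ \mu \in \Delta_n \mid \mu_k = 0, \hbox{ or every move in }
\sigma^k \hbox{ is acceptable at } \bar\mu \} \]
are closed. We find a point that lies in all of them.

Given $\mu \in \Delta_n$, let
$\sigma^b = (\varepsilon_i(p_i^{\bar\mu}))_{i \in I}$ be the profile
chosen by the selection functions, and put
\[ \ell(\mu) = \hbox{the first of } b + 1, b + 2, \ldots, b + n
\hbox{ at which } \mu \hbox{ is positive}. \]
If $\ell(\mu) = k + 1$ then $\mu \in A_k$: either $k = b$ and lemma
\ref{acceptable}(b) applies, or $k$ was passed over and $\mu_k = 0$.

Since $\mu_{\ell(\mu)} > 0$ always holds, lemma \ref{sperner} gives a
sequence of cells with diameters tending to $0$, each carrying all $n$
labels and therefore meeting every $A_k$. By compactness a subsequence
of these cells converges to a point $\mu \in \Delta_n$, and $\mu$ lies
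in every $A_k$ because these sets are closed.

If $\bar\mu_{i, x} > 0$ then $x = \sigma^k_i$ for some $k$ with
$\mu_k > 0$. As $\mu \in A_k$, the move $x$ is acceptable at $\bar\mu$.
By lemma \ref{acceptable}(c), $\bar\mu$ is an equilibrium.
\end{proof}

Nash's theorem is the case $R_i = \mathbb R$ and
$\varphi_i(p) = \{ \max p \}$.

The proof gives slightly more than was stated: in the equilibrium found,
every move that is played is itself acceptable. Not all equilibria are
like this. For example, let a single player have three moves with
outcomes $0$, $1$ and $2$, and let $\varphi(p)$ consist of the median of
the three values of $p$. Then $(\frac12, 0, \frac12)$ is an equilibrium
in which neither of the moves played is acceptable, whereas the proof
finds $(0, 1, 0)$. Moreover, convexity was used only in the last
sentence of the proof. A profile playing only acceptable moves therefore
exists even if convexity is dropped from definition \ref{finite-game}.

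\section{A variant using Brouwer's theorem}

Nash proved his theorem both from Kakutani's theorem \citep{nash50} and
from Brouwer's \citep{nash51}. \citet[section 8]{hedges13} comments that
only the proof from Kakutani's theorem seems to extend to quantifiers.
Indeed, the map in \citep{nash51} rewards each move by its numerical
gain, and a quantifier provides no such number. We can instead tax each
move by its distance from being acceptable, and share the proceeds
equally among the player's moves.

\begin{theorem}[Brouwer fixed point theorem
\citep{brouwer11}]\label{brouwer}
A continuous map from a nonempty compact convex subset of a Euclidean
space to itself has a fixed point.
\end{theorem}

\begin{proof}[Second proof of theorem \ref{main}]
Using Euclidean distance, with
$\operatorname{dist}(\pi, \varnothing) = \infty$, put
\begin{align*}
t_{i, x}(\pi) &= \min \{ \pi_{i, x}, \operatorname{dist}(\pi, C_{i, x})
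\}, \\
f(\pi)_{i, x} &= \pi_{i, x} - t_{i, x}(\pi) + \frac{1}{|X_i|}
\sum_{y \in X_i} t_{i, y}(\pi).
\end{align*}
Each player's new weights are nonnegative and sum to $1$, so $f$ is a
continuous map $S^* \to S^*$. Let $\pi$ be a fixed point. For each $i$
the numbers $t_{i, x}(\pi)$ all equal their average. One of them is $0$
by lemma \ref{acceptable}(b), so all of them are. Hence
$\pi_{i, x} > 0$ implies $\operatorname{dist}(\pi, C_{i, x}) = 0$, and
so $\pi \in C_{i, x}$ by lemma \ref{acceptable}(a). By lemma
\ref{acceptable}(c), $\pi$ is an equilibrium.
\end{proof}

Distances to closed sets are a standard means of deducing covering
lemmas from Brouwer's theorem; see \citet[chapter 9]{border85}.

\section{Conclusions}

When the proof of theorem \ref{main} from Kakutani's theorem is traced
back to Sperner's lemma in the usual way, it has four stages. A
labelling and a limit give Brouwer's theorem \citep{kkm29}. Piecewise
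linear approximations to a correspondence, a fixed point for each, and a
second limit give Kakutani's theorem on a simplex. A retraction extends
it to other compact convex sets, such as $S^*$ \citep{kakutani41}.
Finally its hypotheses are checked for the best response correspondence.
In section 4 the two middle stages are absent. Lemma \ref{acceptable}
replaces the final check, and one labelling and one limit lead to the
equilibrium itself. The existence theorem for multilinear games
\citep[theorem 2]{hedges13}, which also covers infinite-dimensional
strategy spaces, is bypassed and is not reproven here.

The individual devices are known. The passage from complete cells to a
common point of closed sets is that of \citet{kkm29}. The underlying
fact, that closed sets $A_k \supseteq \{ \mu_k = 0 \}$ which cover
$\Delta_n$ have a common point, is a classical covering lemma; see
\citet{scarf67}. The cyclic shift that turns this boundary condition
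into Sperner's is used for rent division by
\citet[section 4]{frick19}. Describing a classical equilibrium by the
condition that every move is unplayed or a best reply is the basis of
the method of \citet{lemke64}.

The closest earlier work treats the product of simplices directly.
\citet{peleg67} and \citet{freund86} prove covering lemmas on such
products, the former in order to obtain equilibria for players described
by preference relations. \citet{laan82} and \citet{haake06} approximate
equilibria of games with numerical payoffs by labelling triangulations
of the product. The recent formalisation of the classical Nash theorem
by \citet{lyu26} passes from a combinatorial lemma to Brouwer's theorem
on a simplex, then to products, and then to Nash's map. What is added
here is the observation that attainment by pure moves reduces Hedges's
theorem to a finite closed covering, and that after taking marginals the
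selection functions themselves label a single simplex, so that neither
numerical payoffs nor a lemma about products is required. We have not
found this argument in the literature.

\end{document}
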